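# Monotonic extensions of the Borda rule in judgment aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversal scoring extends the Borda rule to judgment aggregation. Lang, Pigozzi, Slavkovik, van der Torre and Vesic showed that it is not monotonic and asked for a natural extension that is. We obtain one by reading the reversal scores in the collective judgment set instead of the individual ones. The resulting rule satisfies monotonicity and reinforcement on every agenda.

We then characterize monotonicity for scoring rules in which the weight of a judgment depends only on the pattern of the voter's reasons for it, and is positive when the judgment can be reversed on its own. Such a rule is monotonic on all agendas if and only if the weight is a non-decreasing function of the number of one-premise reasons. On preferences it is then the Kemeny rule, so it cannot extend Borda. We also give a quantitative version, tight up to a constant factor, for a fixed number of issues. Finally, we determine which of the six properties of Lang et al. can be combined by symmetric, faithful extensions of Borda that use only issue-wise vote counts, and we show that the geodesic distance rule is not monotonic.

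## 1 Introduction

In judgment aggregation, voters answer a number of logically connected yes-no questions, and a rule selects consistent collective answers. Rankings are a special case, so one can ask which voting rules have good counterparts on arbitrary agendas.

For the Kemeny rule the counterpart is the median rule, which has been axiomatized by Nehring and Pivato [7]. The Borda rule has proved harder to extend. Dietrich [1] introduced scoring rules for judgment aggregation and showed that several of them, notably reversal scoring, reduce to Borda on preferences. Other approaches use an orthogonal decomposition [10], apply to a restricted class of agendas [3], or impose different constraints on the voters and on the outcome [5].

In their taxonomy, Lang et al. [6] found that reversal scoring loses two basic properties of Borda, namely monotonicity and unanimity. They asked whether Borda has a natural monotonic extension, and on which other interesting agendas reversal scoring is monotonic. We know of no published answer to the first question. The word "natural" matters, since one could simply use Borda on preference agendas and the median rule elsewhere.

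We make three contributions.

First, we give a monotonic extension defined by a single formula for all agendas. Reversal scoring weighs a disagreement by how much *the voter* would have to change in order to give way. We weigh it by how much *the group* would have to change. Both choices yield Borda on preferences, but the second is monotonic everywhere.

Second, we show that choosing better voter-side scores of the same kind cannot achieve this. We determine all monotonic rules in a class of *reason-based* scoring rules, which contains the median rule and four of Dietrich's five reversal and entailment scorings. None of the monotonic ones is sensitive to inferences from two or more premises. Even when the weights may depend on the number $m$ of issues, the largest uniform premium for the conclusion of a syllogism is of order $1/m$, whereas Borda needs a premium of $1$.

Third, we show that our rule and a unanimous variant of it have the two maximal sets of properties, from the list in [6], among symmetric and faithful extensions of Borda that use only issue-wise vote counts.

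Along the way we give one positive and one negative case of the second question of [6], and we correct one entry of their taxonomy.

Section 2 fixes the notation and Section 3 defines the rules. Section 4 is about monotonicity and Section 5 about the remaining properties. Section 6 collects the results. The construction behind the lower bounds is in the Appendix.

## 2 Preliminaries

We use the framework of [6]. An *agenda* $\mathcal A=\{\varphi_1,\neg\varphi_1,\dots,\varphi_m,\neg\varphi_m\}$ has $m$ *issues*, and its elements are *judgments*. Consistency and entailment are relative to an integrity constraint that comes with the agenda. We assume that the constraint alone settles no issue. A subset of $\mathcal A$ is *rational* if it is complete and consistent, and $\mathcal J_{\mathcal A}$ is the set of rational judgment sets. The Hamming distance is denoted by $d_H$.

When the issues are atoms, we may describe a rational set by the atoms it accepts. Any nonempty family of sets of atoms is the family of models of some constraint.

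A *profile* is a sequence $P=\langle J_1,\dots,J_n\rangle$ of rational sets. We write $N(P,\varphi)$ for the number of voters accepting $\varphi$, and $P+Q$ for concatenation. A *rule* $F$ assigns a nonempty set $F(P)\subseteq\mathcal J_{\mathcal A}$ of *winners* to every profile on every agenda. A profile $P'$ is a *$\varphi$-improvement* of $P$ if it arises when one voter replaces $\neg\varphi$ by $\varphi$ and nothing else changes.

**Definition 1** ([6]). A rule $F$ satisfies

- *monotonicity* if, whenever all winners at $P$ contain $\varphi$, so do all winners at every $\varphi$-improvement of $P$;
- *weak* (*strong*) *unanimity* if each judgment accepted by all voters belongs to some (every) winner;
- *reinforcement* if $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty;
- *homogeneity* if $F(P+\dots+P)=F(P)$;
- *majority-preservation* if, whenever the judgments with a strict majority are consistent, the winners are exactly their rational extensions.

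A rule is *based on the weighted majoritarian set* if, on each agenda, $F(P)$ depends only on the counts $N(P,\cdot)$. It is *faithful* if $F(\langle J,\dots,J\rangle)=\{J\}$. It is *symmetric* if $F(\sigma P)=\sigma F(P)$ for every permutation $\sigma$ of $\mathcal A$ that commutes with negation and maps $\mathcal J_{\mathcal A}$ onto itself.

The *preference agenda* on $q$ alternatives has the judgments $a\succ b$, and its rational sets are the linear orders. Let $r_J(a)$ be the number of alternatives below $a$ in $J$. The Borda score of $a$ is $\beta(a)=\sum_i r_{J_i}(a)$. A rule *extends Borda* if, on preference agendas, its winners are exactly the orders that list the alternatives by non-increasing Borda score.

**Definition 2** (Reasons and repairs). Let $J$ be rational and $\varphi\in J$.

- A *reason* for $\varphi$ in $J$ is an inclusion-minimal subset of $J$ that entails $\varphi$.
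- A *repair* of $\varphi$ in $J$ is an inclusion-minimal set $E\subseteq J\setminus\{\varphi\}$ such that reversing $\varphi$ and the members of $E$ gives a rational set.
- $\varphi$ is *free* in $J$ if reversing it alone gives a rational set.

We write $\nu(J,\varphi)$ for the number of one-element reasons, counting $\{\varphi\}$ itself.

A set $S\subseteq J\setminus\{\varphi\}$ entails $\varphi$ if and only if it meets every repair. So the reasons other than $\{\varphi\}$ are the minimal sets meeting all repairs, and the repairs are the minimal sets meeting all those reasons. In particular, the two families determine each other. If $\mathcal E$ is the family of repairs, then

$$\nu(J,\varphi)=1+\Big|\bigcap\mathcal E\Big|.\tag{1}$$

A judgment is free exactly when $\mathcal E=\{\emptyset\}$.

## 3 Judgment aggregation rules

### 3.1 Scoring rules

A *weighting* assigns a real number $w(J,\varphi)$ to every rational set $J$ and every $\varphi\in J$.

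**Definition 3** (Scoring rule [1]). The rule $F_w$ selects the rational sets $K$ that minimize

$$c_w(P,K)=\sum_{i=1}^n\ \sum_{\varphi\in J_i\setminus K}w(J_i,\varphi).$$

Dietrich's formulation maximizes a sum of scores $s(J_i,\varphi)$. It is equivalent to this one, with $w(J,\varphi)=s(J,\varphi)-s(J,\neg\varphi)$. The weighting $w=1$ gives the median rule. *Reversal scoring* uses

$$\mathrm{rev}(J,\varphi)=\min\{d_H(J,J')\mid J'\in\mathcal J_{\mathcal A},\ \varphi\notin J'\},$$

which is the least size of a set meeting every reason for $\varphi$ in $J$.

**Definition 4.** A weighting is *reason-based* if, across all agendas, $w(J,\varphi)$ depends only on the family of reasons for $\varphi$ in $J$ up to renaming of judgments, and free judgments have positive weight.

The positivity condition only says that $F_w$ is majority voting when there is a single issue. The weightings $1$ and $\mathrm{rev}$ are reason-based, as are three further scorings of [1]:

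- minimal entailment scoring, which counts the reasons;
- disjoint entailment scoring, which takes the largest number of pairwise disjoint reasons;
- entailment scoring, which counts the subsets of $J$ that contain a reason (after division by $2^m$, which does not change the rule).

### 3.2 Transposed scoring rules

We now exchange the roles of the voter and the outcome.

**Definition 5** (Transposed scoring rules). Let $w$ be a weighting with positive values, and put

$$c^*_w(P,K)=\sum_{i=1}^n\ \sum_{\varphi\in K\setminus J_i}w(K,\varphi)=\sum_{\varphi\in K}w(K,\varphi)\,N(P,\neg\varphi).$$

The rule $T_w$ minimizes $c_w^*(P,K)$ over all rational $K$. The rule $T^u_w$ minimizes it over the rational $K$ that contain $J_1\cap\dots\cap J_n$.

Both rules are based on the weighted majoritarian set. Both are faithful, because at $\langle J,\dots,J\rangle$ only $J$ has cost zero. For $w=\mathrm{rev}$ both are symmetric. The rule $T_w$ belongs to the broad class that Dietrich [1] calls set scoring rules.

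**Example 1.** Take the issues $p$, $q$ and $p\wedge q$. Let three voters hold the first three rows of Table 1. The rule $F_{\mathrm{rev}}$ selects rows 2 and 3, while $T_{\mathrm{rev}}$ selects rows 2, 3 and 4.

| $p$ | $q$ | $p\wedge q$ | reversal scores | $c_{\mathrm{rev}}$ | $c^*_{\mathrm{rev}}$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| + | + | + | 2, 2, 2 | 8 | 8 |
| + | − | − | 1, 2, 2 | 7 | 7 |
| − | + | − | 2, 1, 2 | 7 | 7 |
| − | − | − | 1, 1, 3 | 8 | 7 |

*Table 1: Reversal scoring and its transpose on the doctrinal paradox.*

On preferences the two rules agree. Behind this lies the classical expression of Spearman's distance as a weighted count of inversions [4], but a direct proof is short.

**Proposition 1.** $T_{\mathrm{rev}}$ and $T^u_{\mathrm{rev}}$ extend Borda.

*Proof.* Let $K$ be a linear order with $a$ above $b$. As in [1],

$$\mathrm{rev}(K,a\succ b)=r_K(a)-r_K(b).$$

Indeed, moving $b$ just above $a$ reverses that many judgments. There are also that many disjoint reasons: $\{a\succ b\}$, and $\{a\succ c,\ c\succ b\}$ for each $c$ in between.

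Put $M(a,b)=N(P,a\succ b)-N(P,b\succ a)$. Then

$$c^*_{\mathrm{rev}}(P,K)=\frac12\sum_{(a\succ b)\in K}\big(r_K(a)-r_K(b)\big)\big(n-M(a,b)\big).$$

The part involving $n$ does not depend on $K$. Since $M$ is antisymmetric,

$$\sum_{(a\succ b)\in K}\big(r_K(a)-r_K(b)\big)M(a,b)=\sum_a r_K(a)\sum_{b\ne a}M(a,b)=\sum_a r_K(a)\big(2\beta(a)-n(q-1)\big).$$

So the cost is a constant minus $\sum_a r_K(a)\beta(a)$. By the rearrangement inequality, its minimizers are exactly the Borda orders. Every Borda order contains all unanimous comparisons, so $T^u_{\mathrm{rev}}$ has the same winners. ∎

## 4 Monotonicity

All our positive results use the following observation.

**Lemma 1.** Let $c$ and $c'$ be cost functions on the same family of rational sets. Suppose that $c'(K)-c(K)\le c'(K')-c(K')$ whenever $\varphi\in K$ and $\varphi\notin K'$. If all minimizers of $c$ contain $\varphi$, then so do all minimizers of $c'$.

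*Proof.* Let $K$ minimize $c$, and let $\varphi\notin K'$. Then $c(K)<c(K')$, and hence $c'(K)<c'(K')$. ∎

### 4.1 Transposed scoring rules

**Proposition 2.** For every positive weighting $w$, the rules $T_w$ and $T_w^u$ are monotonic.

*Proof.* A $\varphi$-improvement changes only the counts of $\varphi$ and $\neg\varphi$. It lowers the cost of each $K$ containing $\varphi$ by $w(K,\varphi)$, and raises the cost of every other $K$ by $w(K,\neg\varphi)$. Lemma 1 gives the claim for $T_w$.

Suppose that all winners of $T_w^u$ contain $\varphi$. Then $\neg\varphi$ is not unanimous. If the improvement makes $\varphi$ unanimous, all new winners contain it. Otherwise the set of unanimous judgments is unchanged, and Lemma 1 applies again. ∎

Propositions 1 and 2 answer the first question of [6].

### 4.2 Reason-based scoring rules

On the side of the outcome, any positive weights are compatible with monotonicity. On the side of the voter the situation is very different, because changing one judgment can alter the weights of many others. The next lemma, proved in the Appendix, amplifies this effect.

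For a family of sets $\mathcal F$, let $\min\mathcal F$ be its inclusion-minimal members, and let $\mathcal F^t=\{E\mathbin{\triangle}\{t\}\mid E\in\mathcal F\}$.

**Lemma 2.** Let $U$ be a finite set and $t\notin U$. Let $\mathcal F$ be a family of subsets of $U\cup\{t\}$, at least one of which omits $t$. Let $k\ge1$ and $m\ge|U|+11k+23$. There are an agenda with $m$ issues, rational sets $J,J'$ and judgments $\psi_1,\dots,\psi_k\in J\cap J'$ with the following properties.

**(a)** Up to renaming, the repairs of each $\psi_i$ are $\min\mathcal F$ in $J$ and $\min\mathcal F^t$ in $J'$. Every judgment occurring in a repair of $\psi_i$ in $J$ is free in $J$.

**(b)** Let $w$ be any weighting on this agenda that gives weight $1$ to all free judgments. If $F_w$ is monotonic on this agenda, then

$$\sum_{i=1}^k\big(w(J,\psi_i)-w(J',\psi_i)\big)\le4.$$

**Proposition 3.** Let $w$ be reason-based. Then $F_w$ is monotonic on all agendas if and only if

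$$w(J,\varphi)=g(\nu(J,\varphi))$$

for some non-decreasing function $g:\{1,2,\dots\}\to(0,\infty)$.

*Proof.* Suppose that $w$ has this form. Let a voter move from $J$ to $J'$ by replacing $\neg\varphi$ with $\varphi$, and let $K$ be a rational set containing $\varphi$. Then $J\setminus K=(J'\setminus K)\cup\{\neg\varphi\}$. If $\psi\in J'\setminus K$, then $\varphi$ does not entail $\psi$, as $K$ shows. Hence $\nu(J',\psi)\le\nu(J,\psi)$, and the cost of $K$ decreases. Exchanging the roles of $J$ and $J'$ shows that the cost of every set containing $\neg\varphi$ increases. By Lemma 1, $F_w$ is monotonic.

Conversely, suppose that $F_w$ is monotonic. Rescale $w$ so that free judgments have weight $1$. For a nonempty finite family $\mathcal F$ of finite sets, let $f(\mathcal F)$ be the weight of a judgment whose repairs are $\min\mathcal F$. Such a judgment exists by Lemma 2(a), applied with a new element $t$. Its weight is well defined because $w$ is reason-based.

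If some member of $\mathcal F$ omits $t$, Lemma 2 gives $k\,(f(\mathcal F)-f(\mathcal F^t))\le4$ for every $k$. Therefore

$$f(\mathcal F)\le f(\mathcal F^t).\tag{2}$$

If, in addition, some member of $\mathcal F$ contains $t$, then (2) also applies to $\mathcal F^t$, and

$$f(\mathcal F)=f(\mathcal F^t).\tag{3}$$

Now let $\mathcal E$ be any family of repairs. Put $I=\bigcap\mathcal E$ and choose $E_0\in\mathcal E$. Starting from $\mathcal E$, apply the operation $\mathcal F\mapsto\mathcal F^t$ once for each $t\in E_0\setminus I$. Each such $t$ belongs to some but not all members of the family, and the operations for other elements do not affect this. So (3) holds at every step.

At the end, $E_0$ has become $I$, and every member still contains $I$. Thus $f(\mathcal E)=f(\{I\})$. This number depends only on $|I|$; call it $g(1+|I|)$. By (1), $w=g\circ\nu$.

Finally, $g(1)=1$. Applying (2) to $\mathcal F=\{I\}$ with $t\notin I$ shows that $g$ is non-decreasing. ∎

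**Corollary 1.** A monotonic reason-based scoring rule equals the median rule on every agenda in which no judgment entails another. On preference agendas it is therefore the Kemeny rule, and it does not extend Borda.

*Proof.* On such agendas $\nu$ is always $1$. The Kemeny and Borda rules differ: for three voters $abc$ and two voters $bca$, the majority order $abc$ is the Kemeny order, while the Borda order is $bac$. ∎

Proposition 3 also bears on the second question of [6]. A *median agenda* is one whose minimal inconsistent subsets all have two elements [8]. Choosing a point on a finite scale or in a tree gives such an agenda.

**Corollary 2.** $F_{\mathrm{rev}}$ is monotonic on every median agenda.

*Proof.* If $S$ is a reason for $\varphi$, then $S\cup\{\neg\varphi\}$ is minimal inconsistent. So all reasons are singletons, and $\mathrm{rev}=\nu$. ∎

In contrast, transitivity is not enough to make reversal scoring monotonic.

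**Example 2.** Let the rational sets be the equivalence relations on $\{a,b,c_1,c_2,c_3\}$, with one issue for each pair. Two objects in a common class of size $s$ are judged equivalent with reversal score $s-1$. Two objects in different classes, of sizes $s$ and $s'$, are judged inequivalent with score $s+s'-1$. In each case, moving one object attains the value, and there are equally many disjoint reasons.

Take four voters with the partitions

$$ac_1c_2c_3\mid b,\qquad bc_1c_2c_3\mid a,\qquad abc_1c_2c_3,\qquad a\mid b\mid c_1\mid c_2\mid c_3.$$

For each pair, add the scores for equivalence and subtract those against. The totals are $-5$ for $ab$, $2$ for each $ac_i$ and $bc_i$, and $9$ for each $c_ic_j$. The rule $F_{\mathrm{rev}}$ maximizes the sum of these totals within classes.

A partition that separates the $c_i$ obtains at most $21$. Keeping them together gives $27$. Adding one of $a,b$ to their class gains $6$, and adding both gains $7$. So the unique winner makes $a$ and $b$ equivalent.

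Now let the last voter merge $a$ and $b$. The totals become $-3$, $1$ and $9$. The $c_i$ still stay together, but adding one or both of $a,b$ now gains $3$ in either case. Hence some winners separate $a$ from $b$, and monotonicity fails.

### 4.3 Agendas of a fixed size

Proposition 3 compares agendas of unbounded size. One might hope to escape it with weights that depend on the number of issues, or on more than the reasons. The next result restricts only two kinds of weights and leaves all others arbitrary.

Call $\varphi$ *syllogistic* in $J$ if it has exactly two reasons: $\{\varphi\}$, and a pair of judgments that are both free in $J$. In a linear order, the comparison of two adjacent alternatives is free. The comparison of two alternatives with exactly one in between is syllogistic.

**Proposition 4.** Fix $m\ge35$. Consider weightings that, on all agendas with $m$ issues, give weight $1$ to free judgments and weight $1+\varepsilon$ to syllogistic ones.

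1. If $F_w$ is monotonic on all these agendas, then $\varepsilon\le 4/\lfloor (m-24)/11\rfloor$.
2. For $\varepsilon=2/(m-1)$, some such $F_w$ is monotonic on all these agendas.
3. If $m=\binom q2$ and $F_w$ is the Borda rule on $q$ alternatives, then $\varepsilon=1$. For $q\ge14$, it follows that $F_w$ violates monotonicity on some agenda with $m$ issues.

*Proof.* For part 1, apply Lemma 2 with $U=\{u\}$, $\mathcal F=\{\{t\},\{u\}\}$ and $k=\lfloor(m-24)/11\rfloor$. Each $\psi_i$ is syllogistic in $J$. It is free in $J'$, because $\emptyset\in\mathcal F^t$. Hence $k\varepsilon\le4$.

For part 2, take $w=1+\varepsilon(\mathrm{rev}-1)$. Consider a $\varphi$-improvement, and rational sets $K,K'$ with $\varphi\in K$ and $\varphi\notin K'$. The changed judgment is free both before and after, so its issue raises $c_w(P,K')-c_w(P,K)$ by $2$. Each of the voter's other reversal scores changes by at most $1$, by the triangle inequality. The other issues therefore lower this difference by at most $(m-1)\varepsilon=2$, and Lemma 1 applies.

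For part 3, take one voter $abc\cdots$ and two voters $cab\cdots$, with the other alternatives ranked below in a common order. The Borda orders are $acb\cdots$ and $cab\cdots$. They differ on a single issue, on which they pay $2$ and $1+\varepsilon$ respectively. Thus $\varepsilon=1$. If $q\ge14$, then $m\ge91$ and the bound in part 1 is less than $1$. ∎

### 4.4 The geodesic distance rule

A similar effect occurs for the rule $F^{d_G,\Sigma}$ of Duddy and Piggins [2]. Join two rational sets by an edge when no third rational set contains all the judgments they share. Let $d_G$ be the shortest-path distance in this graph. The rule minimizes $\sum_i d_G(J_i,K)$.

Section 6.2 of [6] states that this rule is monotonic. The proof there assumes that agreeing with $K$ on one more issue cannot increase a voter's geodesic distance to $K$. That assumption is false, and so is the statement.

**Proposition 5.** $F^{d_G,\Sigma}$ is not monotonic, even with five issues and four voters.

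*Proof.* Take the seven rational sets of Table 2. Checking the 21 pairs shows that the edges, written by superscripts, are

$$12,\quad16,\quad23,\quad34,\quad37,\quad45,\quad56,\quad57,\quad67.$$

Let $P=\langle J^1,J^5,J^5,J^7\rangle$, and let $P'=\langle J^2,J^5,J^5,J^7\rangle$, which is a $p_1$-improvement of $P$.

| | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $d_G$ to $J^1,J^2,J^5,J^7$ | cost at $P$ | cost at $P'$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $J^1$ | − | − | − | − | − | 0, 1, 2, 2 | 6 | 7 |
| $J^2$ | + | − | − | − | − | 1, 0, 3, 2 | 9 | 8 |
| $J^3$ | + | + | − | − | − | 2, 1, 2, 1 | 7 | 6 |
| $J^4$ | + | + | + | − | − | 3, 2, 1, 2 | 7 | 6 |
| $J^5$ | + | + | + | + | − | 2, 3, 0, 1 | **3** | **4** |
| $J^6$ | − | − | − | + | − | 1, 2, 1, 1 | 4 | 5 |
| $J^7$ | − | + | − | + | + | 2, 2, 1, 0 | 4 | **4** |

*Table 2: A failure of monotonicity for the geodesic distance rule.*

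The only winner at $P$ is $J^5$, which accepts $p_1$. At $P'$ the set $J^7$, which rejects $p_1$, also wins. ∎

## 5 Unanimity, reinforcement, homogeneity

**Proposition 6.** For every positive weighting $w$, the rule $T_w$ satisfies reinforcement and homogeneity, and $T^u_w$ satisfies strong unanimity and homogeneity.

*Proof.* The cost $c_w^*$ is additive over voters. If two functions have a common minimizer, then the minimizers of their sum are exactly their common minimizers. This gives both claims for $T_w$. The rule $T_w^u$ is strongly unanimous by definition. Replicating a profile scales all costs equally and preserves the unanimous judgments, so $T_w^u$ is homogeneous. ∎

No rule of the same kind combines the advantages of $T_{\mathrm{rev}}$ and $T^u_{\mathrm{rev}}$. To show this we apply the method of Young and Levenglick [9], which passes to margins and adds symmetric copies, to the Hamming code of length 15.

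**Proposition 7.** No symmetric and faithful rule based on the weighted majoritarian set satisfies both reinforcement and weak unanimity.

*Proof.* Take one atom for each nonzero vector of $\mathbb F_2^4$. The rational sets, or *codewords*, are the sets of atoms that sum to zero. They include the set of all atoms and the *lines* $\{i,j,i+j\}$. A nonempty codeword has at least three elements. Invertible linear maps are symmetries of this agenda. So is *translation* by a codeword, that is, negation of the issues in that codeword.

Suppose that $F$ has all the listed properties. Let $b(P)$ be the vector of margins, $b(P)_j=N(P,j)-N(P,\neg j)$.

*Step 1: only the margins matter.* If $b(P)=0$, translations preserve the counts, so all codewords win. Suppose that $b(P)=b(Q)$, and let $\bar Q$ be obtained from $Q$ by reversing every judgment. Both $\bar Q+Q$ and $P+\bar Q$ have zero margins, so reinforcement gives

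$$F(P)=F(P+\bar Q+Q)=F(Q).$$

Consider the profile that lists once each codeword containing $j$. Its margin vector is a positive multiple of the unit vector $e_j$. Indeed, for $i\neq j$, translation by a line through $i$ that avoids $j$ pairs the voters accepting $i$ with those rejecting it. Reversing this profile gives a multiple of $-e_j$. Hence every vector in $\mathbb Q^{15}$ has a positive multiple that is a margin vector.

Reinforcement implies homogeneity, so we may regard $F$ as a function on $\mathbb Q^{15}$ that is invariant under positive scaling. It commutes with the symmetries and satisfies reinforcement for sums of vectors.

*Step 2: consistent signs are respected.* Translations by codewords that omit $j$ fix $e_j$. They have two orbits: the codewords that contain $j$, and the others. By weak unanimity, $F(e_j)$ is either the first orbit or the set of all codewords.

In the second case, symmetry makes all codewords win at every $\pm e_i$. Reinforcement then makes all codewords win everywhere, contrary to faithfulness. So the first case holds. By symmetry, $F(-e_j)$ consists of the codewords that omit $j$. By reinforcement, if some codeword agrees with the signs of all nonzero entries of $b$, then $F(b)$ consists exactly of such codewords.

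*Step 3: a contradiction.* Let seven voters hold the seven lines through an atom $o$. The margin is $7$ at $o$ and $-5$ elsewhere. By weak unanimity, some winner $C$ contains $o$. Translating by $C$, we find that $\emptyset$ wins at the vector that equals $-7$ at $o$, $5$ on $C\setminus\{o\}$, and $-5$ elsewhere.

Choose distinct $i,j\in C\setminus\{o\}$. By Step 2, $\emptyset$ wins at every non-positive vector. By reinforcement, it therefore also wins at the vector that equals $5$ at $i$ and $j$, and $-7$ elsewhere.

Some invertible linear map permutes the line $\ell=\{i,j,i+j\}$ cyclically. Adding the three rotated copies of the last vector shows that $\emptyset$ wins at the vector that equals $3$ on $\ell$ and $-21$ elsewhere. By Step 2, the only winner there is $\ell$, a contradiction. ∎

**Corollary 3.** Let $F$ be a symmetric and faithful extension of Borda that is based on the weighted majoritarian set. Then one of $T_{\mathrm{rev}}$ and $T^u_{\mathrm{rev}}$ satisfies every property in Definition 1 that $F$ satisfies.

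*Proof.* The profile in Corollary 1 shows that $F$ is not majority-preserving. If $F$ satisfies reinforcement, then by Proposition 7 it satisfies neither form of unanimity, and we take $T_{\mathrm{rev}}$. Otherwise we take $T^u_{\mathrm{rev}}$. Propositions 2 and 6 finish the proof. ∎

## 6 Summary

Table 3 compares the three extensions of Borda. The first row is from [6].

| | Majority-preservation | Weak unanimity | Strong unanimity | Monotonicity | Reinforcement | Homogeneity |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $F_{\mathrm{rev}}$ | no | no | no | no | yes | yes |
| $T_{\mathrm{rev}}$ | no | no | no | yes | yes | yes |
| $T^u_{\mathrm{rev}}$ | no | yes | yes | yes | no | yes |

*Table 3: Properties of three extensions of the Borda rule.*

With respect to these properties, $T_{\mathrm{rev}}$ strictly improves on reversal scoring. Corollary 1 shows that no reason-based scoring rule extending Borda can make the same improvement. Corollary 3 shows that neither of the last two rows can be improved by a symmetric, faithful extension that uses only issue-wise counts.

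Two questions remain open. Our lower bounds do not cover weightings under which free or syllogistic judgments are weighted differently according to the rest of the voter's judgment set, and we do not know which of these are monotonic. We also do not know whether a natural extension of Borda that uses more than issue-wise counts can combine monotonicity, reinforcement and strong unanimity.

## Appendix: Proof of Lemma 2

We build a large electorate, all of whose judgments are free, that is almost evenly divided between two outcomes $Y$ and $Z$. The weights that one additional voter gives to $\psi_1,\dots,\psi_k$ then decide between them.

**The agenda.** Put $B=3k+6$. The atoms are $t$, the elements of $U$, and those of the following new, pairwise disjoint sets:

- $\Psi=\{p_1,\dots,p_k\}$;
- a set $R$ of size $k$, with a distinguished element $r$;
- sets $A_1,A_2,A_3$, each of size $B$;
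- a set $A_0$ of size $m-|U|-11k-19$, which is at least $4$.

There are $m$ atoms in all. Describing judgment sets by the atoms they accept, define

$$Y=U\cup A_0\cup\{t\},\qquad Z=U\cup A_0\cup\Psi\cup R,$$

and, for $h=1,2,3$,

$$V_h^+=U\cup A_0\cup A_h\cup R,\qquad V_h^-=V_h^+\setminus\{r\}.$$

The rational sets are of three kinds:

1. the sets $Y$ and $Z$;
2. all sets at Hamming distance at most $1$ from some $V_h^{\pm}$;
3. the set $\emptyset$, the sets $\{v\}$ for $v\in U\cup R\cup\{t\}$, the sets $\{t,v\}$ for $v\in R$, and the sets $E\cup\{p_i\}$ for $E\in\mathcal F$ and $1\le i\le k$.

Because of the sets of the second kind, every judgment in every $V_h^\pm$ is free. In particular, the constraint settles no issue.

Let $J$ accept no atom, let $J'$ accept only $t$, and let $\psi_i=\neg p_i$. The judgments on $R\cup\{t\}$ are free in both $J$ and $J'$. Those on $U$ are free in $J$.

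**Proof of (a).** The rational sets that accept $p_i$ are the sets $E\cup\{p_i\}$ with $E\in\mathcal F$, the set $Z$, and the sets $V_h^\pm\cup\{p_i\}$. The set $Z$ and the sets $V_h^\pm\cup\{p_i\}$ contain $U$ and omit $t$.

Apart from $p_i$, the differences between $J$ and the sets that accept $p_i$ are therefore the members of $\mathcal F$ and certain supersets of $U$. Some member of $\mathcal F$ is contained in $U$, so the minimal differences are $\min\mathcal F$.

Likewise, the differences from $J'$ are the members of $\mathcal F^t$ and certain supersets of $U\cup\{t\}$. The minimal ones are $\min\mathcal F^t$. The claim about free judgments was noted above.

**Proof of (b).** Put

$$W=\sum_i w(J,\psi_i),\qquad W'=\sum_i w(J',\psi_i),$$

and suppose that $W-W'>4$. We construct a violation of monotonicity.

A *triple* consists of three voters, one from $\{V_h^+,V_h^-\}$ for each $h$. These voters give every judgment weight $1$, so they contribute their Hamming distances to the cost. We have

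$$d_H(V_h^+,Z)=d_H(V_h^-,Y)=B+k,\qquad d_H(V_h^+,Y)=d_H(V_h^-,Z)=B+k+1.\tag{4}$$

Thus a triple contributes at most $3B+3k+3$ to the cost of $Y$. It contributes at least $3B+3k+4$ to the cost of any rational set other than $Y$ and $Z$:

- A set of the second kind is at distance at least $2B-1$ from two of the three voters. The contribution is at least $4B-2=3B+3k+4$.
- A set of the third kind avoids $A_0\cup\dots\cup A_3$ and contains at most one atom of $R$. Its distance to each voter is at least $|A_0|+B+k-2\ge B+k+2$.

Let $P$ consist of $L$ triples and one voter $J$. Let $P'$ be the $t$-improvement in which that voter moves to $J'$. This voter's contribution to any cost does not depend on $L$. So, for all large $L$ and every choice of signs in the triples, the winners at $P$ and at $P'$ lie in $\{Y,Z\}$.

The sets $Y$ and $Z$ differ exactly on $\Psi\cup R\cup\{t\}$. Suppose that $j$ of the $3L$ voters in the triples have the sign $+$. By (4), and since the judgments on $R\cup\{t\}$ are free in $J$ and $J'$,

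$$D:=c_w(P,Z)-c_w(P,Y)=(3L-2j)+W+k-1,$$

$$D':=c_w(P',Z)-c_w(P',Y)=(3L-2j)+W'+k+1.$$

For large $L$, the number $D$ is positive at $j=0$ and negative at $j=3L$, and it falls in steps of $2$. Choose $j$ with $0<D\le2$. Then

$$D'=D+2-(W-W')<0.$$

Hence $F_w(P)=\{Y\}$ and $F_w(P')=\{Z\}$. Since $Y$ accepts $t$ and $Z$ rejects it, $F_w$ is not monotonic on this agenda. ∎
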